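\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\A}{\mathsf{A}}

\title{An Invariance Principle for Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized central limit conjecture of Jiang, Lee and Vempala, now a theorem, says that the inner product of two independent isotropic log-concave vectors is nearly Gaussian. We develop the corresponding theory for polynomials of any fixed degree $d$. Our main result is an invariance principle for polynomials of variance one that are affine in each of any number of such vectors. All but $C^d\epsilon^{-4}$ directions, which depend only on the polynomial, can be replaced by independent Gaussians, at a cost of $\epsilon$ for test functions with second derivative at most one. No vector needs to have small influence, and the exponent $4$ is optimal for $d\ge3$. For homogeneous polynomials of this kind with $d\ge2$ we prove a fourth moment theorem in $W_2$ and total variation. Finally, for arbitrary polynomials of bounded degree in a fixed number of vectors, with bounded Wick coefficient norm, we determine all limit laws. They are the Wick polynomials in one log-concave sequence for each vector and one Gaussian sequence for each set of two or more vectors. The proofs use the recent solution of the KLS conjecture and recent estimates for moment maps.
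\end{abstract}

\section{Introduction}

The coordinates of a random point in a high-dimensional convex body can be far from independent, and yet many statistics fail to tell the point from a Gaussian vector. The best known example is Klartag's theorem that most one-dimensional marginals are nearly normal~\cite{Kla07}. The natural setting for such results is that of \emph{log-concave} vectors, which have density $e^{-V}$ with $V$ convex. We normalize them to be \emph{isotropic}, that is, to have mean zero and covariance $I$.

Jiang, Lee and Vempala~\cite{JLV} conjectured that the direction of the marginal may itself be drawn from any isotropic log-concave law. They showed that polynomial progress on this conjecture is equivalent to polynomial progress on the conjecture of Kannan, Lov\'asz and Simonovits (KLS)~\cite{KLS}. Both conjectures were settled in 2026.

\begin{thm}[KLS~\cite{BKL,SZ,BK}]\label{thm:KLS}
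There is a universal constant $C$ such that $\Var f(x)\le C\,\E|\nabla f(x)|^2$ for every isotropic log-concave vector $x$ and every locally Lipschitz $f$ with $\E f(x)^2<\infty$.
\end{thm}

\begin{thm}[Generalized CLT~\cite{Liu}]\label{thm:GCLT}
If $x,y$ are independent isotropic log-concave vectors in $\R^n$, then the quadratic Wasserstein distance satisfies $W_2(\langle x,y\rangle,\Gauss(0,n))^2\le20$.
\end{thm}

Liu's proof of Theorem~\ref{thm:GCLT} rests on estimates of Letwin~\cite{Let} and covers all bilinear forms of large effective rank. In this paper we ask what happens to other polynomials, whose laws need not be close to normal even for Gaussian inputs.

For independent \emph{scalar} inputs there is a well-developed answer. It consists of the invariance principle of Rotar'~\cite{Rot} and Mossel, O'Donnell and Oleszkiewicz~\cite{MOO}, the fourth moment theorem~\cite{dJ,NuP,NPR}, and the description of limit laws by Herry, Malicet and Poly~\cite{HMP}. In that theory Gaussian behavior comes from having many independent inputs, each of small influence. The inner product has only two independent inputs, and each has full influence. We show that all three results nevertheless have counterparts for log-concave vectors. What matters is the influence of a direction, rather than that of an input.

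\begin{defn}[Influence]\label{def:inf}
Split $x=(x_1,\dots,x_r)$ into blocks $x_i\in\R^{n_i}$. A polynomial map $P$ with values in $\R^k$ is \emph{multi-affine} if it is affine in each block when the others are fixed. Let $\nabla_iP$ be its $n_i\times k$ matrix of derivatives in the $i$th block, and let $g$ be a standard Gaussian vector. Define
\[
M_i=\E\,\nabla_iP(g)\nabla_iP(g)^T,\qquad \Inf(P)=\max_i\norm{M_i}_\op,\qquad \Var P=\E|P(g)-\E P(g)|^2 .
\]
\end{defn}

These quantities do not change if $g$ is replaced by any vector with independent isotropic blocks. For a block-diagonal orthogonal projection $\Pi$, we write
\[
x^\Pi=\Pi x+(I-\Pi)g,
\]
with $g$ independent of $x$. Our main result says that a multi-affine polynomial sees only a bounded number of directions of the underlying bodies.

\begin{thm}[Invariance principle]\label{thm:main}
Let $P$ be a multi-affine map into $\R^k$ of degree at most $d$ with $\Var P=1$, and let $\lambda>0$. Let $\Pi=\bigoplus_i\Pi_i$, where $\Pi_i$ projects onto the eigenvectors of $M_i$ with eigenvalue greater than $\lambda$. Then $\Pi$ has rank at most $d/\lambda$. For all independent isotropic log-concave $x_1,\dots,x_r$ and every $\phi\in C^2(\R^k)$ whose Hessian has Frobenius norm at most $1$,
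\[
\left|\E\phi(P(x))-\E\phi(P(x^\Pi))\right|\le C^d\lambda^{1/4},
\]
where $C$ is a universal constant. In particular, $|\E\phi(P(x))-\E\phi(P(g))|\le C^d\Inf(P)^{1/4}$.
\end{thm}

The bound does not depend on $k$, on the number of blocks or on their dimensions. The invariance principle of~\cite{MOO} also allows blocks, but its error is governed by $\max_i\tr M_i$. For $\langle x_1,x_2\rangle/\sqrt n$ this trace is $1$, whereas $\Inf(P)=1/n$. For scalar blocks the two notions agree, and~\cite{MOO} gives an error of order $\Inf(P)^{1/2}$ for smooth test functions. For general blocks the smaller exponent $1/4$ is the correct one, as the cone of positive semi-definite matrices shows.

\begin{thm}[Optimality]\label{thm:lower}
For arbitrarily small $\lambda>0$ there are a real multi-affine cubic $P$ with $\Var P=1$ and $\Inf(P)=\lambda$, and independent isotropic log-concave blocks $x_i$, such that
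\[
\left|\E\sin P(x)-\E\sin P(x^\Pi)\right|\ge\lambda^{1/4}/10
\]
for every block-diagonal orthogonal projection $\Pi$ of rank at most $1/(5\lambda)$, including $\Pi=0$.
\end{thm}

Small influence is also necessary for the law of $P(x)$ to be insensitive to the choice of bodies. We do not claim that the exponents in the next statement are optimal.

\begin{cor}\label{cor:tv}
If $P$ is a real multi-affine polynomial of degree at most $d$ with $\Var P=1$, then
\[
c_d\Inf(P)^4\le\sup_x\dtv(P(x),P(g))\le C_d\Inf(P)^{1/(8d+4)},
\]
where the supremum is over all vectors with independent isotropic log-concave blocks.
\end{cor}

When $P(g)$ is itself nearly normal, we obtain Theorem~\ref{thm:GCLT} in every degree.

\begin{thm}[Fourth moment theorem]\label{thm:fourth}
Let $P$ be real, multi-affine and homogeneous of degree $d\ge2$, with $\Var P=1$. Put $\kappa=\E P(g)^4-3$. For all independent isotropic log-concave $x_1,\dots,x_r$,
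\[
W_2(P(x),\Gauss(0,1))+\dtv(P(x),\Gauss(0,1))\le C^d\sqrt\kappa .
\]
\end{thm}

The normalized inner product has $\kappa=6/n$, which recovers the rate conjectured in~\cite{JLV}.

A polynomial that is nonlinear in one block can detect features of the body, such as the fluctuation of $|x_1|^2$, that are not carried by a few directions. To describe the resulting limit laws we need one more definition.

\begin{defn}[Wick polynomials]\label{def:wick}
Given a random vector $\zeta$ with finite moments and a polynomial $P$, let $\hat P(z)=\E P(\zeta+z)$. The map $P\mapsto\hat P$ is a bijection on polynomials, and we denote its inverse by $q\mapsto\wick q$. The \emph{coefficient norm} of $q=\sum_\beta q_\beta z^\beta$ is given by
\[
\norm q^2=\sum_\beta\beta!\,|q_\beta|^2=\sum_{j\ge0}\frac1{j!}\norm{\nabla^jq(0)}_F^2 .
\]
\end{defn}

We call a random sequence isotropic or log-concave if its finite-dimensional marginals are. If $\zeta$ is such a sequence, then $\wick q(\zeta)$ extends by continuity in $L^2$ to all series $q$ of bounded degree with $\norm q<\infty$ (Lemma~\ref{lem:wicknorm}).

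\begin{thm}[Limit laws]\label{thm:limit}
Fix positive integers $r,k,d_1,\dots,d_r$. For a probability measure $\rho$ on $\R^k$, the following are equivalent.
\begin{enumerate}
\item $\rho$ is the weak limit of the laws of $P_n(x^{(n)})$. Here $x^{(n)}$ consists of $r$ independent isotropic log-concave blocks of any dimensions, the polynomial map $P_n$ has degree at most $d_i$ in the $i$th block, and $\sup_n\|\hat P_n\|<\infty$, where $\hat P_n(z)=\E P_n(x^{(n)}+z)$.
\item $\rho$ is the law of $\wick q(\zeta)$. Here $\zeta$ consists of independent isotropic sequences $\zeta_S$, one for each nonempty $S\subseteq\{1,\dots,r\}$, which are log-concave for $|S|=1$ and Gaussian for $|S|\ge2$. The series $q$ has $\norm q<\infty$, and for each $i$ it has total degree at most $d_i$ in the variables of $(\zeta_S)_{S\ni i}$.
\end{enumerate}
\end{thm}

Thus each body contributes log-concave variables to the limit, and every interaction between bodies contributes Gaussian ones. For $r=1$ and $d_1=2$, the real limits are the variables $c+\sum_ja_j\xi_j+\sum_jb_j(\xi_j^2-1)$ with $\xi$ isotropic log-concave and $a,b\in\ell_2$. The case $r=1$ is a log-concave analogue of the theorem of~\cite{HMP} that laws of Gaussian polynomials of bounded degree form a closed set.

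\begin{remark}
If $P$ is multi-affine, or if $x$ is Gaussian, then $\|\hat P\|^2=\E|P(x)|^2$. In general the bound on $\|\hat P_n\|$ is a real restriction. It allows $(|x|^2-n)/\sqrt n$ for every body. It excludes $|x|^2-n$, although this polynomial has bounded variance on the isotropic Euclidean ball. Theorem~\ref{thm:limit} says nothing about such sequences, and it gives no rate.
\end{remark}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:inv} by Gaussian interpolation with a Stein kernel, a standard device (see e.g.~\cite{LNP}). The covariance operator of this kernel was introduced and bounded by Liu~\cite{Liu}. The new step is a weighted inequality for that operator, Lemma~\ref{lem:tensor}. It reduces the error to moments of the inner product of two independent copies of the gradient, quantities of the kind studied in~\cite{JLV}. Section~\ref{sec:fourth} proves Theorem~\ref{thm:fourth} by combining the argument of~\cite{Liu} with the calculus of Wiener chaos. Theorem~\ref{thm:limit} is proved in Section~\ref{sec:limit}. There we split a polynomial into pieces that do not correlate with products, as De and Servedio~\cite{DS} and Herry, Malicet and Poly~\cite{HMP} do in Gaussian space. We then identify the joint law of the pieces using optimal transport and cumulants.

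Theorem~\ref{thm:KLS}, Lemma~\ref{lem:quad} and Theorem~\ref{thm:kernel} are quoted from preprints of 2026. Of these, Theorem~\ref{thm:limit} needs only the first.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}

The letter $C$ denotes universal constants, and $c_d,C_d$ denote positive constants that depend only on $d$. For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\norm\cdot_F$ are the entrywise inner product and its norm. The vector $g$ is standard Gaussian and independent of everything else.

A multi-affine map of degree at most $d$ is a sum $\sum_{|S|\le d}P_S$, where $P_S$ is multilinear in the blocks $(x_i)_{i\in S}$. The summands are orthogonal when the blocks are independent and isotropic, and $\tr M_i=\sum_{S\ni i}\E|P_S|^2$. So if $\Var P=1$, then
\begin{equation}\label{eq:trace}
\tr M_i\le1\quad\text{and}\quad\sum_i\tr M_i\le d .
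\end{equation}

\subsection{Log-concave measures}

We allow a log-concave measure to be supported on an affine subspace. By Borell's theorem~\cite{Bor}, a probability measure $\rho$ is log-concave exactly when $\rho((1-t)A_0+tA_1)\ge\rho(A_0)^{1-t}\rho(A_1)^t$ for all compact $A_0,A_1$ and $0<t<1$. Products and linear images of log-concave measures are log-concave. These measures have exponential tails, so they are determined by their moments.

\begin{lem}[{\cite[Thm.~1.2]{Let}}]\label{lem:quad}
If $x$ is isotropic log-concave and $A$ is symmetric, then $\Var(x^TAx)\le8\norm A_F^2$.
\end{lem}

\begin{lem}[\cite{CW,Kos}]\label{lem:poly}
Let $Y$ be a real polynomial of degree at most $d$ in a log-concave vector. Then $\E Y^8\le C_d(\E Y^2)^4$. If $\Var Y=1$, then $\dtv(Y,Y+h)\le C_d|h|^{1/d}$ for all $h\in\R$.
\end{lem}

\subsection{Stein kernels}

A \emph{Stein kernel} of an isotropic vector $x$ is a square-integrable matrix field $\tau$ such that
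\begin{equation}\label{eq:stein}
\E\langle x,\Phi(x)\rangle=\E\langle\tau(x),D\Phi(x)\rangle
\end{equation}
for all smooth compactly supported vector fields $\Phi$. By approximation, \eqref{eq:stein} then holds for all Lipschitz $C^1$ fields. Linear fields give $\E\tau=I$.

\begin{thm}[\cite{Let,Liu,MM}]\label{thm:kernel}
Every isotropic log-concave vector has a symmetric positive semi-definite Stein kernel $\tau$ such that, for all symmetric $A$,
\[
\text{(a)}\ \ \E\tr(A\tau A\tau)\le2\norm A_F^2,\qquad
\text{(b)}\ \ \Var\langle A,\tau\rangle\le4\norm A_F^2,\qquad
\text{(c)}\ \ \E\tau^2\preceq CI .
\]
\end{thm}

For regular measures, $\tau$ is Fathi's kernel~\cite{Fat}, the Hessian of the moment map. Estimate (a) is~\cite[Thm.~2.5]{Let}, and its case $A=I$ is also in~\cite{CK}. Estimate (b) is~\cite[Thm.~3.3]{Liu}, and (c) is proved in~\cite{MM} with $C=161$. By~\cite[Prop.~4.2]{Liu}, the three bounds pass together to a kernel of a general measure. Remark~\ref{rem:withoutc} describes what can be proved without (c).

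\subsection{Distance between probability measures}

\begin{lem}[\cite{LNP,NP}]\label{lem:scalar}
Let $Y$ have mean zero and variance one. Suppose that a random variable $\Sigma$ satisfies $\E Y\phi(Y)=\E\Sigma\phi'(Y)$ for all Lipschitz $C^1$ functions $\phi$. Then $W_2(Y,\Gauss(0,1))^2\le\E(\Sigma-1)^2$ and $\dtv(Y,\Gauss(0,1))\le2\E|\Sigma-1|$.
\end{lem}

The next three lemmas follow from standard arguments, which we give in Appendix~\ref{app}.

\begin{lem}\label{lem:transport}
Let $\mu$ be isotropic log-concave, and let $E_0,E_1$ be Borel sets of measures $a_0,a_1>0$. There is a coupling $(y_0,y_1)$ of $\mu(\cdot\,|E_0)$ and $\mu(\cdot\,|E_1)$ with $\E|y_0-y_1|^2\le C(a_0^{-1}+a_1^{-1})$ such that, for each $t\in[0,1]$, the law of $y_t=(1-t)y_0+ty_1$ is at most $a_0^{t-1}a_1^{-t}\mu$.
\end{lem}

\subsection{Functions of independent blocks}

\begin{lem}\label{lem:compare}
Let $x$ have independent isotropic log-concave blocks.
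\begin{enumerate}
\item Let $R$ be a real polynomial of degree at most two in each block, each of whose monomials involves at most $m$ blocks. Then $\E R(x)=\E R(g)$ and $\Var R(x)\le5^m\Var R(g)$.
\item If $P$ is a multi-affine map of degree at most $d$, then $\E|P(x)|^4\le225^d(\E|P(x)|^2)^2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:hoeffding}
Let $w_1,\dots,w_r$ be independent. For each $i$, let $D_i$ be a sum of square-integrable matrix-valued functions, each depending on at most $m$ of the $w_j$. If $\E[D_i\mid w_j,\,j\ne i]=0$ for all $i$, then $\E\norm{\sum_iD_i}_F^2\le m\sum_i\E\norm{D_i}_F^2$.
\end{lem}

\section{From Stein Kernels to the Invariance Principle}\label{sec:inv}

\subsection{A tensor inequality}

The matrix $\tau-I$ need not be small. We show that it is small on average when tested against independent polynomial directions, as long as one of the two directions is spread out.

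\begin{lem}\label{lem:tensor}
Let $\Delta=\tau-I$, where $\tau$ is an $n\times n$ kernel as in Theorem~\ref{thm:kernel}. Let $B,H$ be $n\times k$ matrices whose entries are multi-affine of degree at most $d$ in a family of independent isotropic log-concave blocks, independent of $\Delta$. Put $M=\E BB^T$ and $N=\E HH^T$. Then
\[
\E\norm{H^T\Delta B}_F^2\le C^d\,\tr M\cdot\norm N_F .
\]
\end{lem}

\begin{proof}
View $\Delta$ as a centered random vector in $\R^n\otimes\R^n$, and let $\Gamma$ be its covariance operator. Since $\Delta$ is symmetric, (b) says that $0\preceq\Gamma\preceq4I$. For symmetric matrices $A,A'$ we have $\tr(\Gamma(A\otimes A'))=\E\tr(A\Delta A'\Delta)$. Hence, by independence,
\[
\E\norm{H^T\Delta B}_F^2=\tr(\Gamma\Theta),\qquad\text{where }\Theta=\E\left(BB^T\otimes HH^T\right).
\]
Take positive definite $U,V$ and let $\Omega=U\otimes V$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
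\tr(\Gamma\Theta)\le\norm{\Omega^{1/2}\Gamma\Omega^{1/2}}_F\cdot\norm{\Omega^{-1/2}\Theta\Omega^{-1/2}}_F .
\end{equation}
The square of the first factor is
\begin{equation}\label{eq:first}
\tr(\Omega\Gamma\Omega\Gamma)\le\tr(\Omega^2\Gamma^2)\le4\tr(\Omega^2\Gamma)=4\,\E\tr(U^2\Delta V^2\Delta).
\end{equation}
Let $(B',H')$ be an independent copy of $(B,H)$. The square of the second factor is
\[
\E\left(\norm{B^TU^{-1}B'}_F^2\norm{H^TV^{-1}H'}_F^2\right).
\]
Both matrices here are multi-affine of degree at most $2d$ in the blocks and their copies. By Cauchy--Schwarz and Lemma~\ref{lem:compare}, this expectation is at most
\begin{equation}\label{eq:second}
225^{2d}\,\E\norm{B^TU^{-1}B'}_F^2\cdot\E\norm{H^TV^{-1}H'}_F^2=225^{2d}\,\tr\left((U^{-1}M)^2\right)\tr\left((V^{-1}N)^2\right).
\end{equation}
Choose $U=(M+\delta I)^{1/2}$ and $V=I$. By (c), we have $\E\Delta^2\preceq CI$, so \eqref{eq:first} is at most $C\tr(M+\delta I)$. The quantity \eqref{eq:second} is at most $225^{2d}\tr M\cdot\norm N_F^2$. Substitute these bounds in \eqref{eq:CS} and let $\delta\to0$.
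\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The rank bound follows from \eqref{eq:trace}. Write $\Pi_i^\perp=I-\Pi_i$, and for $0\le t\le1$ define $z=z(t)$ by
\[
z_i=\Pi_ix_i+\Pi_i^\perp\left(\sqrt t\,x_i+\sqrt{1-t}\,g_i\right).
\]
These blocks are independent, isotropic and log-concave, with $z(1)=x$ and $z(0)=x^\Pi$. Put
\[
B_i=(\Pi_i+\sqrt t\,\Pi_i^\perp)\nabla_iP(z),\qquad H_i=\Pi_i^\perp\nabla_iP(z).
\]
Because $P$ is multi-affine, $B_i$ and $H_i$ do not depend on $(x_i,g_i)$. The derivatives of $P(z)$ in $x_i$ and $g_i$ are $B_i$ and $\sqrt{1-t}\,H_i$.

Let $F(t)=\E\phi(P(z))$ and $\Phi_i=H_i\nabla\phi(P(z))$. All functions involved have polynomial growth. So $F$ is continuous on $[0,1]$, and for $0<t<1$,
\[
F'(t)=\sum_i\left(\frac{\E\langle x_i,\Phi_i\rangle}{2\sqrt t}-\frac{\E\langle g_i,\Phi_i\rangle}{2\sqrt{1-t}}\right).
\]
With the other blocks fixed, $\Phi_i$ is a Lipschitz $C^1$ function of $(x_i,g_i)$. Let $\tau_i=\tau_i(x_i)$ be the kernel of $x_i$ from Theorem~\ref{thm:kernel}. By \eqref{eq:stein} and Gaussian integration by parts,
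\[
\E\langle x_i,\Phi_i\rangle=\E\langle\nabla^2\phi(P(z)),H_i^T\tau_iB_i\rangle,\qquad
\E\langle g_i,\Phi_i\rangle=\sqrt{1-t}\;\E\langle\nabla^2\phi(P(z)),H_i^TH_i\rangle .
\]
Since $H_i^TB_i=\sqrt t\,H_i^TH_i$, we obtain
\begin{equation}\label{eq:derivative}
F'(t)=\frac1{2\sqrt t}\,\E\Big\langle\nabla^2\phi(P(z)),\sum_iD_i\Big\rangle,\qquad D_i=H_i^T(\tau_i-I)B_i .
\end{equation}

We have $\tr\E B_iB_i^T\le\tr M_i$. The matrix $N_i=\E H_iH_i^T=\Pi_i^\perp M_i\Pi_i^\perp$ has eigenvalues at most $\lambda$, so $\norm{N_i}_F^2\le\lambda\tr M_i\le\lambda$. Lemma~\ref{lem:tensor} therefore gives
\[
\E\norm{D_i}_F^2\le C^d\sqrt\lambda\,\tr M_i .
\]
Each $D_i$ is a sum of functions of at most $2d-1$ of the pairs $w_j=(x_j,g_j)$. Its average over $w_i$ vanishes, because $\E\tau_i=I$. By Lemma~\ref{lem:hoeffding} and \eqref{eq:trace},
\[
\E\Big\|\sum_iD_i\Big\|_F^2\le2d^2C^d\sqrt\lambda .
\]
After enlarging $C$, \eqref{eq:derivative} gives $|F'(t)|\le C^d\lambda^{1/4}/(2\sqrt t)$, and we integrate over $[0,1]$. For the last assertion take $\lambda=\Inf(P)$, so that $\Pi=0$. \qed

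\begin{remark}\label{rem:withoutc}
We use estimate (c) only in Lemma~\ref{lem:tensor}. By (a) and Cauchy--Schwarz, \eqref{eq:first} is at most $8\norm{U^2}_F\norm{V^2}_F$. Letting $U$ and $V$ decrease to $M^{1/4}$ and $N^{1/4}$ gives
\[
\E\norm{H^T\Delta B}_F^2\le C^d(\tr M\tr N)^{1/4}\left(\tr M^{3/2}\tr N^{3/2}\right)^{1/2}.
\]
So (a) and (b) alone prove Theorem~\ref{thm:main} as stated when $\Pi=0$, and with exponent $1/8$ in general.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:tv}}

Let $\lambda=\Inf(P)$. We may assume that $\E P(g)=0$. Let $\gamma\sim\Gauss(0,1)$ be independent of $x$ and $g$. By Lemma~\ref{lem:poly}, adding $h\gamma$ to $P(x)$ or to $P(g)$ changes its law by at most $C_dh^{1/d}$ in total variation. For a Borel set $A$, the function $\phi(y)=\mathbb P(y+h\gamma\in A)$ has $|\phi''|\le h^{-2}$. By Theorem~\ref{thm:main},
\[
\dtv(P(x),P(g))\le C_d\left(h^{1/d}+h^{-2}\lambda^{1/4}\right).
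\]
The choice $h=\lambda^{d/(8d+4)}$ gives the upper bound.

For the lower bound, take $i$ and a unit vector $\theta$ with $\theta^TM_i\theta=\lambda$. Let $x$ be standard Gaussian, except that $u=\langle x_i,\theta\rangle$ is an independent uniform variable on $[-\sqrt3,\sqrt3]$. Then $P(x)=a+bu$, where $(a,b)$ is independent of $u$ and $\E b^2=\lambda$. The first three moments of $u$ are Gaussian and $\E u^4=9/5$, so
\[
\E P(g)^4-\E P(x)^4=\tfrac65\,\E b^4\ge\tfrac65\lambda^2 .
\]
On the other hand, a maximal coupling, Cauchy--Schwarz and Lemma~\ref{lem:poly} show that every admissible $x$ satisfies
\begin{equation}\label{eq:fourthTV}
\left|\E P(g)^4-\E P(x)^4\right|\le C_d\,\dtv(P(x),P(g))^{1/2}.
\end{equation}
The lower bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $G$ be an $n\times(n+1)$ standard Gaussian matrix. The Wishart matrix $GG^T$ has density proportional to $e^{-\tr(\cdot)/2}$ on the positive semi-definite cone. Hence
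\[
X=\frac{GG^T-(n+1)I}{\sqrt{2(n+1)}}
\]
is log-concave in the space of symmetric matrices. For symmetric $B$ with eigenvalues $\beta_j$, the variable $\langle B,GG^T\rangle$ is a sum of independent $\chi^2_{n+1}$ variables with weights $\beta_j$. So $X$ is isotropic for the Frobenius inner product. Moreover, with $s=\sqrt{2/(n+1)}$,
\[
\E e^{\mathrm i\langle B,X\rangle}=\exp\Big(s^{-2}\sum_j\big(-\log(1-\mathrm is\beta_j)-\mathrm is\beta_j\big)\Big).
\]
By Taylor's theorem, the exponent is within $s^2\norm B_F^4/4$ of $-\frac12\norm B_F^2-\frac{\mathrm is}3\tr B^3$. Both numbers have nonpositive real part, so
\begin{equation}\label{eq:wishart}
\E e^{\mathrm i\langle B,X\rangle}=\exp\left(-\tfrac12\norm B_F^2-\tfrac{\mathrm is}3\tr B^3\right)+O\left(s^2\norm B_F^4\right).
\end{equation}

Our blocks are $X$ and $n^2$ scalar standard Gaussians $y_{ju}$. Put $\eta_j=n^{-1/2}\sum_{u=1}^ny_{ju}$ and
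\[
P=\langle B,X\rangle,\qquad B=\frac{\eta\eta^T-\operatorname{diag}(\eta_1^2,\dots,\eta_n^2)}{\sqrt{n(n-1)}} .
\]
This is a multi-affine cubic with $\Var P=\E\norm B_F^2=1$. Each $y_{ju}$ has influence $2/n^2$. For symmetric $A$ we have $\E\langle A,B\rangle^2=\frac2{n(n-1)}\sum_{j\ne l}A_{jl}^2$. Therefore $\Inf(P)=\lambda$ with $\lambda=\frac2{n(n-1)}$.

Given $\Pi$, let $B_0$ be the image of $B$ under the block of $\Pi$ that acts on symmetric matrices. Passing to $x^\Pi$ does not change the law of the $y_{ju}$. Conditioning on them and applying \eqref{eq:wishart} to $B_0$, we get
\[
\E\sin P(x^\Pi)=-\E\left[e^{-\norm B_F^2/2}\sin\left(\tfrac s3\tr B_0^3\right)\right]+O(s^2),
\]
uniformly in $\Pi$. If $\Pi=I$, then $B_0=B$. Both $\norm B_F$ and $\tr B^3$ tend to $1$ in probability, so bounded convergence gives
\[
\E\sin P(x)=-\left(\tfrac13e^{-1/2}+o(1)\right)s .
\]
If $\Pi$ has rank at most $1/(5\lambda)$, then $\E\norm{B_0}_F^2\le1/5$. Since $e^{-\norm B_F^2/2}|\tr B_0^3|\le\norm{B_0}_F^2$, this gives
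\[
|\E\sin P(x^\Pi)|\le s/15+O(s^2).
\]
For large $n$, the two expectations differ by at least $s/10\ge\lambda^{1/4}/10$. \qed

\section{From Fourth Moment Bound to Generalized CLT}\label{sec:fourth}

\subsection{Proof of Theorem~\ref{thm:fourth}}

Write $P(z)=\langle T,z^{\otimes d}\rangle$ with $T$ symmetric. No coordinate is repeated in a monomial of $P$, so $P(g)$ is the multiple Wiener integral $I_d(T)$. Let $\otimes_j$ denote contraction of $j$ pairs of indices. We use the following Gaussian inequalities~\cite[Lem.~5.2.4]{NP}:
\begin{equation}\label{eq:NP}
(d!)^2\sum_{j=1}^{d-1}\binom dj^2\norm{T\otimes_jT}_F^2\le\kappa,\qquad\Var|\nabla P(g)|^2\le d^2\kappa .
\end{equation}

Let $b_i=\nabla_iP(x)$ and $\Delta_i=\tau_i(x_i)-I$. Euler's identity gives $P=\frac1d\sum_i\langle x_i,b_i\rangle$. By \eqref{eq:stein}, Lemma~\ref{lem:scalar} applies with $\Sigma=\frac1d\sum_ib_i^T\tau_ib_i$. It suffices to show that $\E(\Sigma-1)^2\le C^d\kappa$. We have
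\[
d(\Sigma-1)=\left(|\nabla P(x)|^2-d\right)+\sum_ib_i^T\Delta_ib_i .
\]
The first term has second moment at most $25^dd^2\kappa$, by Lemma~\ref{lem:compare} and \eqref{eq:NP}. For the second term, apply Lemma~\ref{lem:hoeffding}, and then Lemma~\ref{lem:compare} conditionally on $x_i$:
\begin{equation}\label{eq:togauss}
\E\Big(\sum_ib_i^T\Delta_ib_i\Big)^2\le2d\cdot25^d\sum_i\E\left\langle\Delta_i,\nabla_iP(g)\nabla_iP(g)^T\right\rangle^2 .
\end{equation}

Let $T_u$ be the slice of $T$ with first index $u$. The product formula for Wiener integrals~\cite{NP} gives
\[
\partial_uP(g)\,\partial_vP(g)=d^2\sum_{j=0}^{d-1}j!\binom{d-1}j^2I_{2d-2-2j}(T_u\otimes_jT_v).
\]
Integrals of different orders are orthogonal, and $\E I_m(T')^2\le m!\norm{T'}_F^2$. Let $Z_{uv}$ be the term $j=0$ and $R_{uv}$ the sum of the others. Let $Z_i,R_i$ be the diagonal blocks of the matrices $Z,R$. Since $\sum_{u,v}\norm{T_u\otimes_jT_v}_F^2=\norm{T\otimes_jT}_F^2$ and $(2m)!\le4^m(m!)^2$, \eqref{eq:NP} implies
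\begin{equation}\label{eq:R}
\sum_i\E\norm{R_i}_F^2\le d^4\sum_{j=1}^{d-1}(j!)^2\binom{d-1}j^4(2d-2-2j)!\,\norm{T\otimes_jT}_F^2\le d^24^d\kappa .
\end{equation}
By (b), we have $\E\langle\Delta_i,R_i\rangle^2\le4\E\norm{R_i}_F^2$.

It remains to treat $Z_i$. The entries of $M_i$ are $d^2(d-1)!\langle T_u,T_v\rangle$. So for fixed symmetric $A$,
\[
\E\langle A,Z_i\rangle^2\le d^4(2d-2)!\,\Big\|\sum_{u,v}A_{uv}T_u\otimes T_v\Big\|_F^2\le4^d\tr(AM_iAM_i).
\]
By (a), we have $\E\tr(\Delta_iM_i\Delta_iM_i)\le\norm{M_i}_F^2$. Also $M_i=\E R_i$, because $d\ge2$. Therefore $\E\langle\Delta_i,Z_i\rangle^2\le4^d\E\norm{R_i}_F^2$. Together with \eqref{eq:R}, these bounds show that \eqref{eq:togauss} is at most $C^d\kappa$. \qed

\subsection{Connection to de Jong's theorem}

Theorem~\ref{thm:fourth} uses the fourth moment for Gaussian inputs. When the influence is small one may use the actual inputs, as in~\cite{dJ}.

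\begin{cor}
Let $P_n$ and $x^{(n)}$ be as in Theorem~\ref{thm:fourth}, with $d$ fixed and $\Inf(P_n)\to0$. Then $P_n(x^{(n)})$ converges in law to $\Gauss(0,1)$ if and only if $\E P_n(x^{(n)})^4\to3$.
\end{cor}

\begin{proof}
Necessity follows from the eighth moment bound in Lemma~\ref{lem:poly}. For sufficiency, Corollary~\ref{cor:tv} and \eqref{eq:fourthTV} give $\E P_n(g)^4\to3$, and Theorem~\ref{thm:fourth} applies.
\end{proof}

\section{From KLS to Limit Laws}\label{sec:limit}

This section proves Theorem~\ref{thm:limit}. Polynomials are no longer assumed to be multi-affine.

\subsection{Wick polynomials and cumulants}

We start with the familiar iteration of the Poincar\'e inequality (see e.g.~\cite{KS}).

\begin{lem}\label{lem:wicknorm}
If $x$ is isotropic log-concave and $P$ has degree at most $d$, then $\E|P(x)|^2\le C_d\|\hat P\|^2$.
\end{lem}

\begin{proof}
Theorem~\ref{thm:KLS}, applied to each entry, gives $\E\|\nabla^jP\|_F^2\le\|\nabla^j\hat P(0)\|_F^2+C\,\E\|\nabla^{j+1}P\|_F^2$. Combine these inequalities for $j=0,\dots,d$.
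\end{proof}

Let $\Lambda(u)=\log\E e^{\langle u,x\rangle}$. Define the cumulant tensors $K_a$ and the Appell tensors $\A_a$ by
\[
K_a=\nabla^a\Lambda(0),\qquad\A_a(y)=\nabla_u^a\,e^{\langle u,y\rangle-\Lambda(u)}\big|_{u=0}.
\]
Then $K_2=I$ and $\E\A_a(x+z)=z^{\otimes a}$. Suppose that $p(z)=\langle T,z^{\otimes a}\rangle$ with $T$ symmetric. Then $\norm p^2=a!\norm T_F^2$ and $\wick p=\langle T,\A_a\rangle$, and
\begin{equation}\label{eq:binomial}
\wick p(y+z)=\sum_{s=0}^a\binom as\left\langle T,\A_{a-s}(y)\otimes z^{\otimes s}\right\rangle .
\end{equation}
The map $q\mapsto\wick q$ is a differential operator with constant coefficients, so each monomial of $\wick q$ divides a monomial of $q$.

We refer to the index positions of a tensor as its \emph{slots}. Differentiating the identity
\[
\E\prod_je^{\langle u_j,x\rangle-\Lambda(u_j)}=\exp\Big(\Lambda\Big(\sum_ju_j\Big)-\sum_j\Lambda(u_j)\Big)
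\]
at zero gives the diagram formula~\cite{GS}:
\begin{equation}\label{eq:diagram}
\E\,\A_{a_1}(x)\otimes\dots\otimes\A_{a_m}(x)=\sum_\pi\bigotimes_{J\in\pi}K_{|J|}.
\end{equation}
The sum is over partitions $\pi$ of all the slots in which every part meets at least two of the $m$ factors. The tensor $K_{|J|}$ occupies the slots in $J$.

\subsection{Tensor inequalities}

Splitting the slots of a tensor $T$ into two sets turns $T$ into a matrix, whose operator norm is at most $\norm T_F$. Let $\norm T_\circ$ be the largest such operator norm over splittings into two nonempty sets. If $T$ has one slot, put $\norm T_\circ=0$.

\begin{defn}[Diagrams]
A \emph{diagram} on tensors $T_1,\dots,T_m$ is a partition $\pi$ of their slots in which every part meets at least two of the tensors. Its \emph{value} is $\langle T_1\otimes\dots\otimes T_m,\bigotimes_{J\in\pi}K_{|J|}\rangle$. Two tensors are \emph{neighbors} if some part meets both. We say that $T_j$ is \emph{passing} if there are distinct parts $J,J'$ meeting $T_j$, and distinct indices $l,l'\ne j$, such that $J$ meets $T_l$ and $J'$ meets $T_{l'}$.
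\end{defn}

Since $K_2=I$, a part of size two is an ordinary contraction. The definition shows at once that
\begin{equation}\label{eq:oneneighbor}
\text{a tensor that meets at least two parts and is not passing has exactly one neighbor.}
\end{equation}
The next lemma writes a diagram as a product of operators, an idea of Mingo and Speicher~\cite{MS}.

\begin{lem}\label{lem:network}
The absolute value of a diagram is at most $\prod_{J\in\pi}\norm{K_{|J|}}_\circ\prod_j\norm{T_j}_F$. For any one passing tensor $T_j$, the factor $\norm{T_j}_F$ can be replaced by $\norm{T_j}_\circ$.
\end{lem}

\begin{proof}
Arrange the tensors $T_j$ and the cumulants on a line. View each as a linear map from its slots that are joined to earlier tensors to its slots that are joined to later ones. The value is the composition of these maps, each tensored with an identity, so it is at most the product of their operator norms.

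Order the $T_j$ in any way, and insert each part between the first tensor it meets and the next tensor in the order. Every cumulant then has slots in both directions, which proves the first bound. If $T_j$ is passing, begin the order with $T_l,T_j,T_{l'}$. Put $J$ between $T_l$ and $T_j$, put $J'$ between $T_j$ and $T_{l'}$, and insert the other parts as before. Now $T_j$ also has slots in both directions.
\end{proof}

For splittings that isolate one slot, the following bound is a main step of~\cite{BKL}. We need all splittings.

\begin{lem}\label{lem:cumulant}
If $x$ is isotropic log-concave, then $\norm{K_m}_\circ\le C_m$ for all $m\ge2$.
\end{lem}

\begin{proof}
We use induction on $m$. Since $K_m$ is symmetric, it suffices to bound $\langle T\otimes T',K_m\rangle$ for symmetric tensors of Frobenius norm one and orders $a,m-a\ge1$. By Lemma~\ref{lem:wicknorm}, the expectation $\E\langle T,\A_a(x)\rangle\langle T',\A_{m-a}(x)\rangle$ is bounded in terms of $m$. By \eqref{eq:diagram}, it equals $\langle T\otimes T',K_m\rangle$ plus the values of diagrams with at least two parts. These are bounded by Lemma~\ref{lem:network} and the induction hypothesis.
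\end{proof}

\subsection{Flat forms}

Fix a sequence $x^{(n)}$ of vectors with $r$ independent isotropic log-concave blocks. To avoid repeated passage to subsequences, we take all limits in $n$ along a fixed nonprincipal ultrafilter. Bounded sequences of numbers and tight sequences of laws then converge. We usually omit the index $n$.

\begin{defn}[Flat forms]
Let $\alpha\in\mathbb Z_{\ge0}^r$ be nonzero. A \emph{form of type $\alpha$} is a sequence $p$ of real polynomials of bounded coefficient norm, homogeneous of degree $\alpha_i$ in the $i$th block. Its \emph{support} is $\{i:\alpha_i>0\}$. The form is \emph{pure} if its support has one element, and \emph{mixed} otherwise. It is \emph{flat} if its symmetric tensor satisfies $\lim\norm T_\circ=0$.
\end{defn}

Linear forms are flat. So are $|x_1|^2/\sqrt n$ and $\langle x_1,x_2\rangle/\sqrt n$ when the blocks have dimension $n$. By Lemmas~\ref{lem:network} and~\ref{lem:cumulant}, a diagram on tensors of bounded Frobenius norm has bounded value. This value tends to zero if the tensor of a flat form is passing.

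For the rest of this subsection, let $p=(p_1,p_2,\dots)$ be a finite or countable family of flat forms that is orthonormal in the limit for the coefficient norm. Let $T_j$ be their tensors, and let $f_j=\wick{p_j}$, taken with respect to $x^{(n)}$. The variables $f_j(x)$ are centered, and by \eqref{eq:diagram} each of their joint moments is bounded. So they converge jointly, in law and in moments, to a centered sequence $\xi=(\xi_j)$.

The proof of the next lemma resembles the proof that curvature bounds survive limits under concentration of measure~\cite{FS}.

\begin{lem}\label{lem:lc}
The sequence $\xi$ is log-concave.
\end{lem}

\begin{proof}
If $p_j$ has degree $a\ge2$, then by \eqref{eq:binomial}, the Hessian $\nabla^2f_j$ is $a(a-1)$ times the contraction of $T_j$ with $\A_{a-2}$. So $\E\tr((\nabla^2f_j)^4)$ is a constant times a sum of diagrams on four copies of $T_j$, which are joined in a cycle by the trace. Every copy is passing. Hence $\lim\E\norm{\nabla^2f_j(x)}_\op=0$, and this is trivial for $a=1$.

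Let $F=(f_1,\dots,f_m)$, let $\nu$ be the law of $(\xi_1,\dots,\xi_m)$, and let $\mu$ be the law of $x$. Fix $t\in(0,1)$, $\delta>0$ and compact sets $A_0,A_1$ of positive $\nu$-measure. Put $A_t=(1-t)A_0+tA_1$. For $s=0,1$, let $E_s$ be the preimage under $F$ of the open $\delta$-neighborhood of $A_s$. Then $a_s=\mu(E_s)$ satisfies $\lim a_s\ge\nu(A_s)>0$. For the coupling of Lemma~\ref{lem:transport}, Taylor's formula gives
\[
|F(y_t)-(1-t)F(y_0)-tF(y_1)|\le|y_1-y_0|^2\cdot\int_0^1\sum_{j\le m}\norm{\nabla^2f_j(y_s)}_\op ds .
\]
The first factor is bounded in $L^1$. The second tends to zero in $L^1$, because the laws of the $y_s$ have uniformly bounded densities with respect to $\mu$. So with probability tending to one, $F(y_t)$ lies in the closed $2\delta$-neighborhood $A$ of $A_t$. The bound on the law of $y_t$ now gives
\[
\nu(A)\ge\lim\mu(F\in A)\ge\lim a_0^{1-t}a_1^t\ge\nu(A_0)^{1-t}\nu(A_1)^t .
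\]
Let $\delta\to0$ and apply Borell's theorem.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $\xi_S$ consist of those $\xi_j$ for which $p_j$ has support $S$. The sequences $\xi_S$ are independent, and $\xi_S$ is Gaussian when $|S|\ge2$.
\end{lem}

\begin{proof}
The blocks of $x$ are independent, so an entry of $K_a$ vanishes unless all its indices lie in one block. This has two consequences for a diagram of nonzero value. First, the tensor of a mixed form meets at least two parts. Second, two tensors that are each other's only neighbors belong to forms with the same support.

Expand a joint moment $\E f_{j_1}\cdots f_{j_m}$ by \eqref{eq:diagram}, with repeated indices allowed. Consider a diagram of nonzero value with no passing tensor. By \eqref{eq:oneneighbor}, each mixed tensor has exactly one neighbor. That neighbor meets the same two or more parts, so it also has only one neighbor, and it is therefore mixed. Thus the mixed tensors form isolated pairs. Every diagram that does not have this shape has value tending to zero.

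Summing all diagrams that do have this shape, and using \eqref{eq:diagram} again, we find
\[
\E\,\xi_{j_1}\cdots\xi_{j_m}=\Big(\E\prod_{l\text{ pure}}\xi_{j_l}\Big)\cdot\sum_{\text{pairings}}\ \prod_{\{l,l'\}}\E\,\xi_{j_l}\xi_{j_{l'}},
\]
where the sum is over pairings of the mixed positions. These are the moments that $\xi$ would have if its mixed coordinates were jointly Gaussian and independent of its pure coordinates. By Lemma~\ref{lem:lc}, the moments determine the law, so this is the case. Mixed coordinates with different supports are uncorrelated by the second consequence above, and hence independent. Pure coordinates with different supports are limits of functions of different blocks.
\end{proof}

The last lemma says that substituting flat forms for variables respects both the coefficient norm and Wick ordering.

\begin{lem}\label{lem:compose}
Let $q$ be a fixed polynomial in finitely many variables, and let $Q=\wick q$, taken with respect to $\xi$. Then
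\[
\lim\norm{q\circ p}=\norm q\qquad\text{and}\qquad\lim\big\|\widehat{Q\circ f}-q\circ p\big\|=0,
\]
where the hat is taken with respect to $x^{(n)}$.
\end{lem}

\begin{proof}
The inner product of $p_{j_1}\cdots p_{j_m}$ and $p_{l_1}\cdots p_{l_{m'}}$ is a sum of contractions, one for each bijection between the slots of the two products. Each contraction is a diagram with parts of size two. If no tensor is passing, then every tensor has exactly one neighbor, so the factors of the two products are matched. Summing over bijections within a matched pair gives $\langle p_j,p_l\rangle$, which tends to $\delta_{jl}$. The limit is therefore the number of matchings that preserve indices. This is the inner product of the two monomials, which proves the first claim.

For the second claim we first show that, as polynomials in $z$,
\begin{equation}\label{eq:split}
\lim\norm{\E Q(f(x+z))-\E Q(f(x)+p(z))}=0 .
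\end{equation}
By linearity it is enough to do so with a monomial in place of $Q$. Expand each factor $f_j(x+z)$ by \eqref{eq:binomial}. The terms $s=0$ and $s=a$ are $f_j(x)$ and $p_j(z)$. So the difference in \eqref{eq:split} is a bounded linear combination of polynomials $\langle R,z^{\otimes b}\rangle$, in each of which some factor has $0<s<a$. Pair $R$ with an arbitrary tensor $T_0$ of Frobenius norm one and apply \eqref{eq:diagram}. In each resulting diagram, that factor is joined to $T_0$ by one part and to another factor by a different part. It is passing, so $\lim\norm R_F=0$. This proves \eqref{eq:split}.

The coefficients of the polynomial $w\mapsto\E Q(f(x)+w)$ converge to those of $\E Q(\xi+w)=q(w)$. Substituting $w=p(z)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Write $\mathbf d=(d_1,\dots,d_r)$ and $d=\sum_id_i$. Vector-valued polynomials are treated one component at a time.

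\paragraph{(1) implies (2).} We first decompose $\hat P_n$ into flat forms. Ultraproducts are used in a similar way for an algebraic problem in~\cite{ESS}.

For $0\ne\alpha\le\mathbf d$, let $\mathcal H_\alpha$ be the space of forms of type $\alpha$ with the norm $\lim\norm p$, modulo forms of norm zero. This is an ultraproduct of Hilbert spaces, and hence a Hilbert space. Multiplication of forms is continuous, since $\norm{pp'}^2\le\binom{a+a'}a\norm p^2\norm{p'}^2$ in degrees $a,a'$. Let $\mathcal F_\alpha\subseteq\mathcal H_\alpha$ be the orthogonal complement of all products of two forms whose types add up to $\alpha$.

Every $p\in\mathcal F_\alpha$ is flat. Indeed, let $p$ have degree $a$ and tensor $T$. Let $R,R'$ be sequences of tensors of Frobenius norm one and positive orders adding up to $a$, and let $h,h'$ be the polynomials they define. Then $a!\langle T,R\otimes R'\rangle=\langle p,hh'\rangle$. Splitting $h$ and $h'$ by type shows that this tends to zero.

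By induction on the degree, every element of $\mathcal H_\alpha$ is a limit of linear combinations of products of elements of the spaces $\mathcal F_\beta$, where the types in each product add up to $\alpha$. Apply this to the part of $(\hat P_n)$ of each type, and note that the constant terms converge. Only countably many flat forms are used. Orthonormalize them within each $\mathcal F_\beta$ to get a family $p=(p_j)$, and give the $j$th variable the type of $p_j$. We obtain polynomials $q_\ell$, all of whose monomials have type at most $\mathbf d$, such that
\[
\epsilon_\ell=\lim_n\big\|\hat P_n-q_\ell\circ p\big\|\longrightarrow0\qquad\text{as }\ell\to\infty .
\]

Define $f$ and $\xi$ as above, and let $Q_\ell=\wick{q_\ell}$ with respect to $\xi$. By Lemma~\ref{lem:compose}, the sequence $q_\ell$ is Cauchy in the coefficient norm. The polynomial $Q_\ell\circ f$ has degree at most $d$, so Lemmas~\ref{lem:wicknorm} and~\ref{lem:compose} give
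\[
\lim_n\E\left|P_n(x)-Q_\ell(f(x))\right|^2\le C_d\,\epsilon_\ell^2 .
\]
For each $\ell$, the vector $Q_\ell(f(x))$ converges in law to $Q_\ell(\xi)$. Hence the laws of $Q_\ell(\xi)$ converge to $\rho$.

It remains to make $\xi$ isotropic. By Lemma~\ref{lem:wicknorm}, we have $\E(\sum_jc_j\xi_j)^2\le C_d\sum_jc_j^2$ for finite sums. Apply Gram--Schmidt in $L^2$ to each $\xi_S$, obtaining an isotropic sequence $\zeta_S$. If it is finite, pad it with independent Gaussians. By Lemmas~\ref{lem:lc} and~\ref{lem:gauss}, $\zeta=(\zeta_S)$ is as required in (2).

We have $\xi=L\zeta$, where the matrix $L$ has finitely supported rows and respects the grouping by $S$. Since $LL^T$ is the covariance of $\xi$, we also have $\norm L_\op\le C_d$. Definition~\ref{def:wick} gives
\[
Q_\ell(\xi)=\wick{q_\ell\circ L}(\zeta),
\]
where the right side is taken with respect to $\zeta$. Composition with $L$ is bounded for the coefficient norm in degree at most $d$, so $q_\ell\circ L$ converges to a series $q$ of finite norm. A variable of type $\alpha$ and support $S$ has $\alpha_i\ge1$ for all $i\in S$, so $q$ satisfies the degree conditions in (2). By Lemma~\ref{lem:wicknorm}, $Q_\ell(\xi)\to\wick q(\zeta)$ in $L^2$. Thus $\wick q(\zeta)$ has law $\rho$.

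\paragraph{(2) implies (1).} Enumerate the variables of $\zeta$, and let $q_\ell$ be the part of $q$ that involves only the first $\ell$ of them. Then $\norm{q_\ell}\le\norm q$. With $Q_\ell=\wick{q_\ell}$, we have $Q_\ell(\zeta)\to\wick q(\zeta)$ in $L^2$.

Fix $\ell$. We realize each of these $\ell$ variables by a flat form. A coordinate of $\zeta_{\{i\}}$ is placed in the $i$th block, and its form is the coordinate function. For the $j$th coordinate of $\zeta_S$ with $|S|\ge2$, add new independent standard Gaussians $y_{i,S,j,u}$, $1\le u\le n$, to each block $i\in S$, and take the form
\[
p_{S,j}=n^{-1/2}\sum_{u=1}^n\prod_{i\in S}y_{i,S,j,u}.
\]
Give any empty block one Gaussian coordinate. The blocks are then independent, isotropic and log-concave.

These forms are orthonormal and equal to their own Wick polynomials. They are flat, since the tensor of $p_{S,j}$ has $\norm T_\circ\le n^{-1/2}$. By the classical central limit theorem, they converge jointly in law to the first $\ell$ variables of $\zeta$. So $P=Q_\ell\circ p$ has degree at most $d_i$ in the $i$th block and converges in law to $Q_\ell(\zeta)$. By Lemma~\ref{lem:compose}, $\lim\|\hat P\|=\norm{q_\ell}$.

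For each $\ell$, choose $n$ so that $\|\hat P\|\le\norm q+1$ and the law of $P(x)$ is within $1/\ell$ of that of $Q_\ell(\zeta)$ in the L\'evy--Prokhorov metric. The resulting sequence satisfies (1). \qed

\appendix
\section{Missing Proofs in Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Take the optimal coupling for the quadratic cost. A Poincar\'e inequality with constant $C$ implies $W_2(h\mu,\mu)^2\le2C\Var_\mu h$ for every probability density $h$ with respect to $\mu$~\cite{YLiu}. Apply this to $h=\mathbf 1_{E_s}/a_s$ for $s=0,1$. Theorem~\ref{thm:KLS} and the triangle inequality then bound $\E|y_0-y_1|^2$.

Write $y_1=\nabla\psi(y_0)$ with $\psi$ convex. Let $\varrho$ be the density of $\mu$. By McCann's change of variables formula~\cite{McC}, $y_t$ has a density $\varrho_t$ which almost surely satisfies
\[
\varrho_0(y_0)=\varrho_t(y_t)\det\left((1-t)I+t\nabla^2\psi(y_0)\right),
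\]
with the Hessian taken in the sense of Alexandrov. The determinant is at least $(\det\nabla^2\psi(y_0))^t=(\varrho_0(y_0)/\varrho_1(y_1))^t$. Using the log-concavity of $\varrho$, we conclude that almost surely
\[
\varrho_t(y_t)\le\varrho_0(y_0)^{1-t}\varrho_1(y_1)^t\le a_0^{t-1}a_1^{-t}\varrho(y_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\mathcal V_i$ be the space of polynomials $v(y)=\langle a,y\rangle+y^TAy-\tr A$ on the $i$th block, with $A$ symmetric. They are centered for both $x_i$ and $g_i$. By Lemma~\ref{lem:quad},
\[
\E v(x_i)^2\le\left(|a|+\sqrt8\norm A_F\right)^2\le5\left(|a|^2+2\norm A_F^2\right)=5\,\E v(g_i)^2 .
\]
Write $R=\sum_{|S|\le m}R_S$ with $R_S\in\bigotimes_{i\in S}\mathcal V_i$. The summands are orthogonal for both $x$ and $g$, and both means equal $R_\emptyset$. Inequalities between positive semi-definite forms pass to tensor products, so $\E R_S(x)^2\le5^{|S|}\E R_S(g)^2$. This proves the first part.

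For the second part, take $R=|P|^2$ and $m=2d$ to get $\E|P(x)|^4\le25^d\E|P(g)|^4$. Gaussian hypercontractivity~\cite{NP} gives $\E|P(g)|^4\le9^d(\E|P(g)|^2)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
Let $D_i=\sum_SD_{i,S}$ be the Hoeffding decomposition with respect to $w_1,\dots,w_r$. The hypotheses say that $D_{i,S}=0$ unless $i\in S$ and $|S|\le m$. By orthogonality and Cauchy--Schwarz,
\[
\E\Big\|\sum_iD_i\Big\|_F^2=\sum_S\E\Big\|\sum_{i\in S}D_{i,S}\Big\|_F^2\le m\sum_i\sum_S\E\norm{D_{i,S}}_F^2=m\sum_i\E\norm{D_i}_F^2.\qedhere
\]
\end{proof}

\end{document}
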